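\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Matrix size for the synthesis of long-range dependent random vectors:
A square-root barrier, with application to the exclusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Products of nonnegative matrices define random vectors that can be synthesized
with a hidden Markov chain. This article studies how large the matrices must be
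to approximate a prescribed joint distribution of $N$ components in total
variation. The targets have relative entropy $N^{o(1)}$ with respect to a product
of standardized, uniformly sub-Gaussian laws. Matrices of size at most
$N^{1/2-\delta}$, even site-dependent ones, are shown to incur at least the error
made by modelling the macroscopic block sums of the target as white noise plus an
independent random shift. Two consequences follow, both with matching
constructions. First, let an i.i.d.\ vector be reweighted by a continuous
function, of at most exponential growth, of finitely many normalized block sums.
The required size is bounded when the tolerated error exceeds an explicit
threshold, and is $N^{1/2+o(1)}$ when it is below. Second, for the open totally
asymmetric exclusion process with rates in $(0,1]$, at any fixed error in $(0,1)$,
the required size is $N^{1/2+o(1)}$ in the maximal current phase and on its
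boundary, triple point excepted, and is bounded elsewhere. At unit rates, each
single cut of this model needs only a bounded number of hidden states.
\end{abstract}

\section{Introduction}

The numerical synthesis of a random vector starts from a representation of its
joint distribution. Angeletti, Bertin and Abry \cite{ABA} proposed to use a
product of nonnegative $d\times d$ matrices, as in the exact solution of the
exclusion process \cite{DEHP,BE}. They turned this product into a hidden Markov
chain, and showed that non-diagonalizable matrices of fixed size already create
correlations across the whole vector. Their design procedure controls marginals
and selected moments, and they single out the prescription of a full joint
distribution as difficult. The basic question is then one of cost: how fast must
$d$ grow with the length $N$?

The exclusion process is the natural test case. Its totally asymmetric version
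(TASEP) has exact representations of size about $N$ \cite{DEHP,TV}, and its
stationary law has been approximated in total variation by product measures, shock
mixtures and excursion measures \cite{NS,SY}. These results give upper bounds.
The usual lower bounds cut the vector in two and measure the dependence between
the halves. For matrices with entries of either sign, low rank at every cut is
also sufficient for a small representation (cf.\ e.g., \cite{VC}). Temme and
Verstraete \cite{TV} introduced the analogous quantity for nonnegative matrices
and studied it on the TASEP. They pointed out that the best decompositions at
different cuts might not come from a single product. Related separations for exact
representations are proved in \cite{Glasser,FMST}.

A different obstruction is known for machines that read a sequence of coin flips.
Detecting a small bias needs many states when the machine is time-invariant
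\cite{HC}. For time-varying machines, Braverman, Garg and Woodruff \cite{BGW}
proved that computing the majority of $N$ fair bits with high probability needs
$N^{c}$ states for some $c>0$; see also \cite{BGZ}. These results use the fact
that the next flip is independent of the current state. The hidden state of a
matrix product, in contrast, may anticipate future outputs at every time scale.

The present contribution shows that a counting obstruction nevertheless holds for
all nonnegative matrix products, and finds its exponent, which is $1/2$. For
targets close to independence in relative entropy, making large-scale fluctuations
smaller than those of white noise costs $N^{1/2-o(1)}$ states. This determines the
size exponent of the TASEP throughout its phase diagram. It also shows that the
incompatibility envisaged in \cite{TV} occurs in that very model. The accounting of
information scale by scale is in the spirit of \cite{BGW,HS}, and the reduction to
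short blocks uses the change of measure of \cite{TW}. The step that yields the
sharp exponent is an iterated amplification of polynomial statistics.

Definitions are given in Section~\ref{sec:def}. The lower bound is stated and
proved in Section~\ref{sec:dep}. Matching designs are constructed in
Section~\ref{sec:design}. Section~\ref{sec:ill} treats the exclusion process and
the comparison with single cuts.

\section{Nonnegative matrix products}
\label{sec:def}

\subsection{Definitions and notation}

Let $\A$ be a nonnegative $d\times d$ matrix, and let $R_1,\dots,R_N$ be
$d\times d$ matrices of finite nonnegative measures on $\R$. A \emph{matrix
product of size $d$} is a probability law
\begin{equation}\label{eq:mp}
Q(dx_1,\dots,dx_N)\ \propto\ \mathrm{tr}\big(\A^T R_1(dx_1)\cdots R_N(dx_N)\big).
\end{equation}
All entries may depend on $N$. This covers both the site-independent and the
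site-dependent models of \cite{ABA}. With $\|\cdot\|\in[0,1]$ the total variation
distance, $d_\eps(P)$ denotes the smallest size of a matrix product $Q$ such that
$\|P-Q\|\le\eps$.

A \emph{reference law} $\pi$ is a product law whose components satisfy
$\EE X_t=0$, $\EE X_t^2=1$ and $\EE e^{sX_t}\le e^{Bs^2}$ for all real $s$. The
constant $B$ is fixed throughout. For an interval of integers $I$, let
$X_I=(X_t)_{t\in I}$ and
\[
S_I=|I|^{-1/2}\sum_{t\in I}X_t .
\]
Entropy, mutual information and relative entropy are written $\Ent$, $\Inf$ and
$\KL$. Logarithms are in base $2$, and $\Nor$ is a standard normal variable or
vector.

\subsection{Hidden chain and bridges}

Expanding (\ref{eq:mp}) as in \cite{ABA} introduces hidden states
$\Gamma_0,\dots,\Gamma_N\in\{1,\dots,d\}$, with joint weight
$\A_{\Gamma_0\Gamma_N}\prod_tR_t(dx_t)_{\Gamma_{t-1}\Gamma_t}$. For $I=(a,b]$, put
$\partial I=(\Gamma_a,\Gamma_b)$. Two properties follow from the product form.

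First, given $\partial I$, the states and outputs inside $I$ are independent of
those outside. Their conditional law, called the \emph{bridge} on $I$, does not
depend on $\A$. Second, once $\Gamma_N$ (or $\Gamma_0$) is fixed, the process is
Markov: what precedes and what follows time $t$ are independent given $\Gamma_t$.

\section{Dependence structure below the square-root size}
\label{sec:dep}

\subsection{Main result}

Fix disjoint intervals $T_1,\dots,T_r\subset(0,1]$ of positive length, and let
$Z=(S_{NT_1},\dots,S_{NT_r})$ be the vector of normalized block sums.

\begin{theorem}\label{th:main}
Let $P_N$ satisfy $\KL(P_N\|\pi_N)\le N^{o(1)}$ for some reference laws $\pi_N$.
Let $Q_N$ be matrix products of size at most $N^{\gamma/2}$, with $0<\gamma<1$.
Then, for every uniformly continuous $\phi:\R^r\to[0,1]$,
\begin{equation}\label{eq:main}
\|P_N-Q_N\|\ \ge\ \EE_{P_N}\phi(Z)-\sup_{z\in\R^r}\EE\,\phi(z+\Nor)-o(1).
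\end{equation}
\end{theorem}

For instance, if $U$ has mean $u_0$ and variance $s^2<1$, then
$\phi(x)=\frac12(1+\cos\omega(x-u_0))$ satisfies
\begin{equation}\label{eq:cos}
\EE\phi(U)-\sup_z\EE\phi(z+\Nor)=\tfrac14(1-s^2)\omega^2+o(\omega^2)>0
\end{equation}
for small $\omega\ne0$. Hence, if a block sum of such a target converges in law to
$U$, then $d_\eps(P_N)\ge N^{1/2-o(1)}$ for all small fixed $\eps$.

The theorem is derived from a statement on products whose output is almost
independent. For a length $n=4^L$, let $Y_I$ be $S_I$ clipped to $[-L,L]$, and put
\[
\mu_I=\EE[Y_I\mid\partial I],\qquad v_I=\Var(Y_I\mid\partial I).
\]

\begin{proposition}\label{pr:key}
Fix $0<\gamma<1$ and $c>0$. Consider matrix products of length $n=4^L$ and size
$d\le2^{\gamma L}$ that lie within $L^{-10}$ of a reference law in total variation.
Uniformly over these, $\PP(v_{(0,n]}\le1-c)\to0$ as $L\to\infty$.
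\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Drop the index $N$ and put $z_0=1-\|P-Q\|$. Since (\ref{eq:main}) is trivial along
subsequences where $z_0\to0$, assume that $z_0$ is bounded below. Let $\tilde Q$ be
the law of $(\Gamma,X)$ under which $X$ has law $\min(P,Q)/z_0$ and $\Gamma$ given
$X$ is as under $Q$. Then $\tilde Q\le Q/z_0$ and $\tilde Q_X\le P/z_0$, so that
\[
\KL(\tilde Q\|Q)\le\log\frac1{z_0},\qquad
\KL(\tilde Q_X\|\pi)\le\log\frac1{z_0}+\frac{\KL(P\|\pi)+1}{z_0}.
\]
Take $\gamma_1\in(\gamma,1)$ and $n=4^L\in[N^{\gamma_1},4N^{\gamma_1})$. Cut $(0,N]$
into blocks of length $n$ and a remainder. For a block $I$, let $Q^I$ be obtained
by drawing $\partial I$ from $\tilde Q$ and then using the bridge of $Q$. This is a
matrix product of size at most $2^{(\gamma/\gamma_1)L}$, with a new matrix $\A$.

Under $Q$ the blocks are independent given their end states, and under $\pi$ they
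are independent. Superadditivity and convexity of relative entropy give
\[
\sum_I\KL(\tilde Q_I\|Q^I)+\sum_I\KL(\tilde Q_{X_I}\|\pi_I)\le N^{o(1)} .
\]
There are polynomially many blocks. By Pinsker's inequality,
Proposition~\ref{pr:key} applies to $Q^I$ for all but a vanishing fraction of them.

Fix a small $c>0$. Call $I$ \emph{regular} if its bridge satisfies $v_I>1-c$ and
$Q(|S_I|>L\mid\partial I)\le L^{-5}$. By the proposition and Markov's inequality,
there is an event $E$, determined by the end states of the blocks, with
$\tilde Q(E)\to1$, on which a fraction $1-o(1)$ of the blocks is regular. Moreover,
\begin{equation}\label{eq:overlap}
\EE_P\phi(Z)\le1-z_0+z_0\EE_{\tilde Q}\phi(Z)\le1-z_0+\EE_Q[\phi(Z);E]+o(1).
\end{equation}

Now work under $Q$, on $E$. Call a regular block \emph{free} if $|S_I|\le L$ and it
lies in one of the intervals $NT_l$. Condition on the end states, on the set of free
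blocks, and on all outputs outside the free blocks. Except with probability $o(1)$,
free blocks fill a fraction $1-o(1)$ of each $NT_l$. Their sums $S_I$ are
conditionally independent, bounded by $L$, and of variance at least
$1-c-O(L^{-3})$. Since $L\sqrt{n/N}\to0$, the Berry--Esseen bound shows that the
conditional law of $Z$ is at Wasserstein distance $o(1)$ from a Gaussian law with
independent components of variance at least $1-2c$. Such a law is a mixture of
translates of the law of $\sqrt{1-2c}\,\Nor$. Insert this in (\ref{eq:overlap}) and
let $c\to0$.
\end{IEEEproof}

The rest of this section proves Proposition~\ref{pr:key}. The idea is as follows.
If the end states explain part of the variance, then at most scales the output is
the sum of a walk tracked by the hidden states and an independent noise. With too
few states, the tracked walk is confined to a sparse set. This anomaly is amplified
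until it becomes visible through the noise.

\subsection{Conditional variance across scales}

Assume the hypotheses of Proposition~\ref{pr:key}. A \emph{cell} of level $l$ is an
interval $(s4^l,(s+1)4^l]\subset(0,n]$, with $s$ an integer. The \emph{skeleton} of
level $l$ is the family of states at the multiples of $4^l$. Let $\tau$ be uniform
on $\{1,\dots,n\}$ and $j$ uniform on $\{0,\dots,L\}$, independent of each other and
of the process. Both are treated as known in all conditional probabilities. Let
$I_l$ be the cell of level $l$ containing $\tau$, and let $V_l=v_{I_l}$. For fixed
$h$, the level $j\pm h$ exists with probability $1-o(1)$, and the complementary
event is discarded. All limits are for $L\to\infty$.

\begin{lemma}\label{le:var}
Fix an integer $h\ge0$, $\omega\in\R$ and $c\in(0,1/2)$.
\begin{enumerate}
\item[(i)] $V_{j+h}-V_j\to0$ in probability. Also,
$\sum_J\mu_J-2^h\mu_{I_{j+h}}\to0$ in $L^2$, where $J$ ranges over the cells of
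level $j$ in $I_{j+h}$.
\item[(ii)] $\EE[e^{\mathrm i\omega Y_{I_j}}\mid\partial I_j]
-e^{\mathrm i\omega\mu_{I_j}-\omega^2V_j/2}\to0$ in probability.
\item[(iii)] $\PP(\max_lV_l\le1-c)\ge c\,\PP(V_L\le1-2c)-o(1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Comparison with $\pi$ gives $\EE Y_I^2\le1+L^{-8}$ and $\EE Y_I^4\le C$. It also
gives $Y_I=\frac12\sum_JY_J$, summed over the four children of $I$, except with
probability $O(L^{-10})$. The children are independent given their end states.
Therefore, with $\delta_l=\Var(\frac12\sum_J\mu_J\mid\partial I_l)$,
\begin{equation}\label{eq:super}
\EE[V_{l-1}\mid\mathcal G_l]=V_l-\delta_l+e_l,\qquad \EE|e_l|=O(L^{-8}).
\end{equation}
Here, exceptionally, $\tau$ is not given: $\mathcal G_l$ is generated by the
position of $I_l$ and the skeleton of level $l$. Summing gives
$\sum_l\EE\delta_l\le C$, hence $\EE\delta_{j+h}\to0$. Since
$\frac12\sum_J\mu_J-\mu_{I_l}$ has second moment $\EE\delta_l+O(L^{-8})$, the
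second part of (i) follows by telescoping.

Put $\psi(x)=e^{-x}-1+x\ge0$. By (\ref{eq:super}),
\[
\EE e^{-V_{l-1}}\ge\EE e^{-V_l}-\EE|e_l|+\EE\big[e^{-V_l}\psi(V_{l-1}-V_l)\big].
\]
The last terms thus have a bounded sum over $l$. As the $V_l$ are bounded in $L^2$,
the first part of (i) follows.

For (ii), use (i) to write $Y_{I_j}-\mu_{I_j}=2^{-h}\sum_J(Y_J-\mu_J)+o(1)$ in
probability, where $J$ now has level $j-h$. Given the skeleton of that level, the
terms are independent and centered. Their total variance $4^{-h}\sum_Jv_J$ is
$V_j+o(1)$. Replacing them by Gaussian variables of the same variances changes the
conditional characteristic function by $O(2^{-h})$ in mean, by the third moment
bound. Let $L\to\infty$ and then $h\to\infty$.

For (iii), let $E=\{V_L\le1-2c\}$. Run $l$ downwards and stop when $V_l>1-c$.
Optional stopping in (\ref{eq:super}) gives
$(1-c)\PP(E,\max_lV_l>1-c)\le(1-2c)\PP(E)+o(1)$.
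\end{IEEEproof}

Since $\tau$ is uniform, a union bound extends these convergences to all the cells
of level $j$ in $I_{j+h}$ simultaneously.

\subsection{Information across scales}

Let $\iota_l=-\log\PP(\Gamma_\tau\mid\partial I_l)$, evaluated at the realized
states, and put $\Lambda(h)=\iota_{j+h}-\iota_j$. For $\gamma'\in(\gamma,1)$, call
the level $l$ \emph{thin} if $\iota_{l'}-\iota_l\le\gamma'(l'-l)$ for all $l'\ge l$.

\begin{lemma}\label{le:inf}
\begin{enumerate}
\item[(i)] For each $\delta>0$ there is $c_1>0$ such that, for large $L$, at least
$c_1L$ levels are thin with probability at least $1-\delta$. Also,
$\PP(\Lambda(h)<-x)\le2^{-x}$ for $h\ge0$.
\end{enumerate}
Next, fix integers $w\ge0$, $p\ge3$ and $h'\ge h=w+p$. Put $J=I_{j+w}$,
$I=I_{j+h}$ and $I'=I_{j+h'}$. With an absolute constant $C$:
\begin{enumerate}
\item[(ii)] With probability at least $1-C2^{-p}-o(1)$,
\[
\log\frac{\PP(\partial J\mid\partial I)}{\PP(\partial J\mid\partial I')}
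\le\Lambda(h')-\Lambda(h)+8^p .
\]
\item[(iii)] $\EE\|\PP(X_J\in\cdot\mid\partial I)-\pi_J\|\le C2^{-p/3}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) The skeletons are nested, so $\EE2^{\iota_l-\iota_{l'}}\le1$ for $l\le l'$. This
gives the tail bound, and also $\EE(\iota_l-\iota_{l+1})_+^2\le C$. The rest is
Pliss's argument \cite{Pliss}. Let $u_l=\iota_l-\gamma'l$, so that $u_0=0$. Since
$\PP(\iota_L>\log d+x)\le2^{-x}$, we have $u_L\le-(\gamma'-\gamma)L/2$ with
probability $1-o(1)$. As $l$ decreases, $\max_{l'\ge l}u_{l'}$ climbs from $u_L$ to
at least $0$. It moves only at thin levels, by at most
$1+(\iota_l-\iota_{l+1})_+$. The squares of these bounds have total mean $O(L)$.
The Markov and Cauchy--Schwarz inequalities give the claim.

For (ii) and (iii), write $I=(a,b]$, let $l$ be its level, and put $u=2^{-p}4^l$.
The \emph{core} $K=(a+2u,b-2u]$ is a union of cells of level $l-p$. It contains $J$
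with probability $1-4\cdot2^{-p}$. By the Markov property,
$H_t(s)=\Ent(\Gamma_t\mid\Gamma_{\max(t-s,0)},\Gamma_n)$ is nondecreasing in $s$,
with values in $[0,\log d]$. Define
\[
\Delta(I)=\frac1u\sum_{b-u<t\le b}\big(H_t(4^l)-H_t(4^{l-p})\big).
\]
Summing over $l$ at fixed $t$ telescopes to at most $p\log d$. Hence
$\EE\Delta(I)\le p2^p$. For $a\le t_1\le t_2\le b-2u$ and $b-u<t\le b$, data
processing bounds $\Inf(\Gamma_b;\Gamma_{t_2}\mid\Gamma_{t_1},\Gamma_n)$ by
$H_t(t-t_1)-H_t(t-t_2)$. Averaging over $t$ gives
\begin{equation}\label{eq:budget}
\Inf(\Gamma_b;\Gamma_{t_2}\mid\Gamma_{t_1},\Gamma_n)\le\Delta(I).
\end{equation}

(ii) By Bayes' rule, the logarithm in the statement equals
$\Lambda(h')-\Lambda(h)+\xi$, where
\[
\xi=\log\frac{\PP(\partial J\mid\Gamma_\tau,\partial I)}
{\PP(\partial J\mid\Gamma_\tau,\partial I')} .
\]
Given the positions, $\xi$ has mean
$\Inf(\partial J;\partial I\mid\Gamma_\tau,\partial I')$. This is a sum of two
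terms, one for each side of $\tau$. Let $b_1$ and $b'$ be the right ends of $J$ and
$I'$. If $J\subset K$, the right term is
\[
\Ent(\Gamma_{b_1}\mid\Gamma_\tau,\Gamma_{b'},\Gamma_n)
-\Ent(\Gamma_{b_1}\mid\Gamma_\tau,\Gamma_b,\Gamma_n)
\le\Inf(\Gamma_b;\Gamma_{b_1}\mid\Gamma_\tau,\Gamma_n)\le\Delta(I).
\]
The left term is treated by time reversal. Since $\EE2^{-\xi}\le1$, the negative
part of $\xi$ has mean at most $2$. Thus
$\PP(\xi>8^p,J\subset K)\le(2p2^p+2)8^{-p}$.

(iii) Couple $X$ with $X^*\sim\pi$ so that $\PP(X\ne X^*)\le L^{-10}$. Exchanging
$X_K$ and $X_K^*$ changes their mutual information with at most three hidden states
by at most $1+3L^{-10}\log d\le2$. For $a<t\le a+u$, data processing and
(\ref{eq:budget}) give
\[
\Inf(\partial I;X_K)\le\Inf(\Gamma_t,\Gamma_n,\Gamma_b;X_K)
\le\Inf(\Gamma_t,\Gamma_n;X_K)+\Delta(I).
\]
Now $K\subset(t+4^{l-p},t+4^l]$. For fixed $t$, these intervals are disjoint when
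$l$ runs through a residue class modulo $p$. As $X^*$ has independent components,
the informations of $(\Gamma_t,\Gamma_n)$ about $X^*$ on these intervals sum, over
all $l$, to at most $2p\log d$. Averaging over $t$, $I$ and $l$ yields
$\EE\,\Inf(\partial I;X_K^*)\le3p2^p+4$. By independence again,
$\sum_{J\subset K}\Inf(\partial I;X_J^*)\le\Inf(\partial I;X_K^*)$. There are $4^p$
positions for $J$, so Pinsker's inequality bounds the mean in (iii) by
$C\sqrt{p2^{-p}}+4\cdot2^{-p}+o(1)$.
\end{IEEEproof}

\subsection{Polynomial statistics under noise}

Let $\Y$ be a finite set. A function on $\Y^M$ has \emph{degree} at most $D$ if it
is a sum of functions of at most $D$ coordinates. For a random $y\in\Y^M$ and
$\varrho\in(0,1/2]$, let $y'$ be obtained by keeping each coordinate independently
with probability $\varrho$, and otherwise drawing it uniformly. A law $\nu$ on $\Y$
is mapped in this way to a law $\nu'$.

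\begin{lemma}\label{le:noise}
Let $\nu$ have full support and let $\Psi$ have degree at most $D\ge1$. For $x>0$,
\[
\PP(\Psi(y)\ge x)\le C_0^D\Big(\|\mathrm{Law}(y')-\nu'^{\otimes M}\|
+x^{-2}\|\Psi\|^2_{L^2(\nu^{\otimes M})}\Big),
\]
where $C_0$ depends only on $|\Y|$, $\varrho$ and a lower bound on $\min\nu$.
\end{lemma}

\begin{IEEEproof}
The one-site operator $Tf(y)=\EE[f(y')\mid y]$ is invertible. Its inverse fixes
constants and sends $\nu$-centered functions to $\nu'$-centered ones. Let
$\tilde\Psi=(T^{-1})^{\otimes M}\Psi$, which has degree at most $D$. The orthogonal
decomposition by sets of coordinates gives
$\|\tilde\Psi\|_{L^2(\nu'^{\otimes M})}\le C^D\|\Psi\|_{L^2(\nu^{\otimes M})}$.

Given $y$, the variable $\tilde\Psi(y')$ has mean $\Psi(y)$. The coordinates of $y'$
are then independent, with all probabilities at least $1/(2|\Y|)$. For such product
laws, functions of degree at most $D$ satisfy $\|f\|_4\le C^D\|f\|_2$
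\cite[Ch.~10]{OD}. The Paley--Zygmund inequality gives
$\PP(|\tilde\Psi(y')|\ge x/2\mid y)\ge C^{-D}$ whenever $\Psi(y)\ge x$. Compare with
Chebyshev's inequality under $\nu'^{\otimes M}$.
\end{IEEEproof}

\subsection{Amplification: proof of Proposition~\ref{pr:key}}

Suppose that $\PP(V_L\le1-2c)\ge2c$ for some $c\in(0,1/2)$, along a sequence of
models with $L\to\infty$. Fix $\gamma'\in(\gamma,1)$. By Lemmas~\ref{le:var}(iii)
and \ref{le:inf}(i), the event
\[
\mathcal E=\{\textstyle\max_lV_l\le1-c,\ \ \Lambda(h)\le\gamma'h
\text{ for }0\le h\le L-j\}
\]
has probability at least some $c_0>0$.

Choose $\lambda$ with $2<\lambda<2/\gamma'$, and put $\theta=1-\gamma'\lambda/2>0$.
For a small $\epsilon>0$ and a large integer $k$, define
\[
\epsilon_i=\frac{\epsilon}{(i+1)^2},\quad p_i=\lceil\log(1/\epsilon_i)\rceil,\quad
w_i=\lfloor\lambda^ik\rfloor,\quad h_i=w_i+p_i,\quad m=4^k .
\]
The construction has stages $i=0,\dots,i_*$, and we put $h_*=h_{i_*+1}$. The
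parameters are chosen in the order $\epsilon$, $k$, $i_*$, and then $L\to\infty$.
Level $j+h$ is called \emph{height} $h$, and $\F_h$ is its skeleton.

Two forms of Markov's inequality are used. Each fails with probability at most
$\delta$.
\begin{enumerate}
\item[(A)] Let $\Theta,U$ be discrete random variables, let $f\ge0$, and put
$\bar f(u)=\EE f(\Theta,u)$. Then
$\bar f(U)\ge\delta f(\Theta,U)\,\PP(U)/\PP(U\mid\Theta)$. Indeed, given $U$, the
right side has mean at most $\delta\bar f(U)$.
\item[(B)] Attach nonnegative numbers, not depending on $\tau$, to the subcells of a
given level in each cell. Their average over the cell containing $\tau$ is at least
$\delta$ times the number attached to the subcell containing $\tau$.
\end{enumerate}

\subsubsection{Quantizing the tracked increments}

Choose a finite set $\Y\subset\R$ and a Markov kernel $\kappa(y\mid u)$ from $\R$ to
$\Y$ with two properties. Each $\kappa(y\mid\cdot)$ is a nonzero trigonometric
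polynomial. Moreover, every input $U$ with $\EE U^2\le2$ produces an output $y$ with
$\PP(|y-U|>1/m)\le\epsilon/m$. A Fej\'er kernel with a large period and a large
order, sampled at equally spaced points, has both properties.

For each cell $J$ of height $0$, draw $y_J$ from $\kappa(\cdot\mid\mu_J)$,
independently. Inside a cell $I^*$ of height $h_*$, put $v=\min(v_{I^*},1-c)$, and
let $\nu$ be the output law for the input $\sqrt{1-v}\,\Nor$. By compactness,
$\min\nu$ has a positive lower bound independent of $v$. For a function of the
symbols in a subcell of $I^*$, let $\|\cdot\|_q$ be its $L^q$ norm when these symbols
are i.i.d.\ with law $\nu$.

To each cell of height $w_i$ we attach two nonnegative functions $\Phi_i,\Psi_i$ of
its symbols. The function $\Phi_i$ is determined by $\F_{h_i}$, and $\Psi_i$ by
$\F_{h_{i+1}}$. The notations $\Phi_i(y)$ and $\Psi_i(y)$ refer to the realized
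symbols in the cell containing $\tau$.

\subsubsection{A first statistic}

Let $W$ be a cell of height $k$, with subcells $J_1,\dots,J_m$ of height $0$. Let $I$
be the cell of height $h_0$ containing $W$. Let $G_s$ be the sum of the $\mu_J$ over
the cells of height $0$ in $I$ that precede $J_s$. Let $G'$ be an independent copy of
$(G_s)_{s\le m}$ given $\F_{h_0}$, and write $\PP'$ and $\EE'$ for averages over $G'$.
With $A=\epsilon^{-1/2}$ and $q_0=\lceil3/(1-\gamma')\rceil$, define
\[
\ell(y,G')=\sup_{z\in\R}\#\{s\le m:|z+y_1+\dots+y_{s-1}-G'_s|\le2A+1\},\qquad
\Phi_0(y)=\big(m^{-1/2}\,\EE'\ell(y,G')\big)^{q_0}.
\]

First, $\Phi_0$ is small for i.i.d.\ symbols. For large $k$, every interval of length
$\sqrt c$ has $\nu$-mass at most $3/4$. By the Kolmogorov--Rogozin inequality
\cite{Rog}, a sum of $t$ symbols then falls in a given interval of length $8A+4$ with
probability at most $C/\sqrt{t+1}$, where $C=C(c,A)$. Measuring from the first index
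counted by $\ell$ eliminates $z$ and doubles the tolerance. Thus $\ell$ is at most the
maximum of $m$ counts, each with $q$th moment at most $q!\,(C\sqrt m)^q$. Using moments
of order $qk$ to bound this maximum gives, for all integers $q\ge1$,
\begin{equation}\label{eq:null0}
\|\Phi_0\|_q\le(Ckq)^{q_0},
\end{equation}
with $C$ independent of $k$ and $q$.

Second, $\Phi_0(y)$ is large on $\mathcal E$. Let $J_s$ contain $\tau$, and let
$G_s^+$ be the sum of the $\mu_J$ after $J_s$ in $I$. Given $\Gamma_\tau$ and
$\partial I$, the variables $G_s$ and $G_s^+$ are independent. With
$g=\EE[G_s\mid\Gamma_\tau,\partial I]$, Lemma~\ref{le:var}(i) gives
\[
\EE(G_s-g)^2\le\EE(G_s+G_s^+-2^{h_0}\mu_I)^2=\EE\mu_{J_s}^2+o(1)\le1+o(1).
\]
So $|G_s-g|\le A$ except with probability $\epsilon+o(1)$. Apply (A) given
$\F_{h_0}$, with $\Theta=\F_0$, $U=\Gamma_\tau$ and
$f=\mathbf 1\{|G_s-g|\le A\}$. Outside a further event of probability $\epsilon$,
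\[
\PP'(|G'_s-G_s|\le2A)\ge\PP'(|G'_s-g|\le A)\ge\epsilon2^{-\Lambda(h_0)} .
\]
Apply (B) to the leftmost quantity. Also, except with probability $\epsilon$, all
symbols in $W$ are within $1/m$ of their inputs. Taking $z=G_1$ then yields
$\EE'\ell(y,G')\ge m\epsilon^22^{-\Lambda(h_0)}$. On $\mathcal E$ it follows that
$\log\Phi_0(y)\ge3k-O_\epsilon(1)$. Finally, $\Lambda(h_0)\ge\log\epsilon$ except
with probability $\epsilon$. Hence, for large $k$, on $\mathcal E$ minus an event of
probability $5\epsilon+o(1)$,
\begin{equation}\label{eq:signal0}
\log\Phi_0(y)\ge2w_0-\Lambda(h_0).
\end{equation}

\subsubsection{Averaging, summing and squaring}

Let $n_i=4^{w_{i+1}-w_i}$. Define recursively
\[
\Psi_i(\cdot)=\EE[\Phi_i(\cdot)\mid\F_{h_{i+1}}],\qquad
\Phi_{i+1}=\frac1{n_i}\Big(\sum_J\big(\Psi_{i,J}-\|\Psi_{i,J}\|_1\big)\Big)^2 .
\]
The expectation is taken with the argument frozen. The sum is over the $n_i$ subcells
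$J$ of height $w_i$, and $\Psi_{i,J}$ is the function attached to $J$. Both $\Phi_i$
and $\Psi_i$ have degree at most $2^im$.

For i.i.d.\ symbols, the terms of the sum are independent and centered. Let $M_i(q)$
be the supremum of $\|\Phi_i\|_q$ over cells and skeletons. It also bounds
$\|\Psi_i\|_q$, because $\nu$ is determined by $\F_{h_*}$. Symmetrization and
Khintchine's inequality give $M_{i+1}(q)\le8q\,M_i(2q)^2$. Together with
(\ref{eq:null0}), this shows that $M_i=\max(1,M_i(2))$ satisfies
\begin{equation}\label{eq:null}
\log M_i\le C2^i(i+\log k),
\end{equation}
with $C$ independent of $i$ and $k$.

Put $b_i=\sum_{l<i}(8^{p_l}+p_l)=O_\epsilon(i^7)$. Since $\lambda>2$, we can fix $k$
so large that, for all $i\ge0$,
\begin{equation}\label{eq:room}
2w_i-\gamma'h_{i+1}-b_{i+1}\ \ge\ \theta w_i\ \ge\ \log(4M_i/\epsilon_i^2).
\end{equation}
We claim that on $\mathcal E$, outside exceptional events,
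\begin{equation}\label{eq:signal}
\log\Phi_i(y)\ge2w_i-\Lambda(h_i)-b_i .
\end{equation}
For $i=0$ this is (\ref{eq:signal0}). Assume it at stage $i$. Apply (A) given
$\F_{h_{i+1}}$, with $\delta=\epsilon_i$, $\Theta=\F_{h_i}$, $f=\Phi_i$, and $U$
consisting of all states and symbols of $J=I_{j+w_i}$, end states included. By the
bridge property, $\PP(U\mid\Theta)/\PP(U)$ is the ratio in Lemma~\ref{le:inf}(ii).
Therefore, except with probability $C\epsilon_i+o(1)$,
\begin{equation}\label{eq:psi}
\log\Psi_i(y)\ge2w_i-\Lambda(h_{i+1})-b_{i+1}\ge\theta w_i .
\end{equation}
By (B), except with probability $\epsilon_i$, the average of the $\Psi_{i,J}$ at the
realized symbols is at least $\epsilon_i\Psi_i(y)$. By (\ref{eq:room}), this is at
least $2M_i$, and
\[
\Phi_{i+1}(y)\ge n_i\big(\epsilon_i\Psi_i(y)/2\big)^2\ge n_i\Psi_i(y).
\]
With the first inequality in (\ref{eq:psi}), this proves (\ref{eq:signal}) at stage
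$i+1$.

The exceptional events have total probability at most $C\epsilon+o(1)$, with $C$
absolute. Choose $\epsilon$ so that $C\epsilon\le c_0/2$. For $i=i_*$ we obtain
\begin{equation}\label{eq:fires}
\PP\big(\Psi_i(y)\ge2^{\theta w_i},\ V_{j+h_*}\le1-c\big)\ge c_0/2-o(1).
\end{equation}

\subsubsection{Reading the statistic from the output}

Multiply the coefficient of frequency $\omega$ in $\kappa(y\mid\cdot)$ by
$e^{v\omega^2/2}$. This gives trigonometric polynomials $\tilde\kappa(y\mid\cdot)$
that sum to $1$ over $y$ and satisfy
\[
\EE\,\tilde\kappa(y\mid u+\sqrt v\,\Nor)=\kappa(y\mid u).
\]
For some $\varrho\in(0,1/2]$ depending only on $\kappa$, the function
$\kappa'=(1-\varrho)/|\Y|+\varrho\tilde\kappa$ is therefore a Markov kernel, for every
$v\in[0,1]$.

Let $i=i_*$. For each cell $J$ of height $0$ in $I_{j+w_i}$, draw $y''_J$ from
$\kappa'(\cdot\mid Y_J)$. This uses only $v$ and the output $X$. Let $y'$ be the noisy
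version of $y$ from Lemma~\ref{le:noise}. Given $\F_0$, both $y'$ and $y''$ have
independent coordinates. On $\{V_{j+h_*}\le1-c\}$, their conditional laws differ by
$o(1)$ in mean, by Lemma~\ref{le:var}(i) and (ii).

If $X$ had law $\pi$, the law of $y''$ would tend to the product of copies of $\nu'$,
by the central limit theorem. Now apply Lemma~\ref{le:inf}(iii) with
$p=h_*-w_i\ge w_i$. On $\{V_{j+h_*}\le1-c\}$, the law of $y'$ given $\F_{h_*}$ is
within $C2^{-w_i/3}+o(1)$ of that product, in mean. Given $\F_{h_*}$, both $\Psi_i$
and $\nu$ are fixed. Lemma~\ref{le:noise} and (\ref{eq:fires}) give, as $L\to\infty$,
\[
\frac{c_0}2\le C_0^{\,2^im}\big(C2^{-w_i/3}+M_i^2\,4^{-\theta w_i}\big).
\]
The constants $C_0$ and $m$ do not depend on $i=i_*$. Since $w_i$ grows like
$\lambda^i$ with $\lambda>2$, (\ref{eq:null}) shows that the right side tends to $0$
as $i\to\infty$. This contradiction proves Proposition~\ref{pr:key}.
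\hfill$\blacksquare$

\section{Design and synthesis}
\label{sec:design}

Two elementary designs, a mixture of independent vectors and a counter, match
Theorem~\ref{th:main}. Together they show that the optimal size jumps from bounded to
$N^{1/2+o(1)}$.

Let $\pi_N$ be i.i.d.\ reference laws with a fixed marginal. Let $F\ge0$ be a nonzero
continuous function on $\R^r$ with $F(z)\le Ce^{C|z|}$, and consider the target
$P_N\propto F(Z)\,\pi_N$. With $\varphi$ the standard normal density on $\R^r$, put
\[
f=\frac{F\varphi}{\int F\varphi},\qquad
\eps_*=\inf_g\frac12\int|f-g| ,
\]
where $g$ ranges over the finite mixtures of translates of $\varphi$.

\begin{theorem}\label{th:gap}
If $\eps>\eps_*$, then $d_\eps(P_N)=O(1)$. If $0<\eps<\eps_*$, then
$N^{1/2-o(1)}\le d_\eps(P_N)\le O(\sqrt N)$.
\end{theorem}

\begin{IEEEproof}
The variables $F(Z)$ are uniformly integrable under $\pi_N$. Hence $Z$ converges in
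law to $f$ under $P_N$. The growth bound also gives $\KL(P_N\|\pi_N)=O(1)$.

\emph{Lower bound.} By Hahn--Banach separation in $L^1$, for $\eps<\eps_*$ there is a
measurable $\phi$ with values in $[0,1]$ such that
$\int\phi f-\sup_z\EE\phi(z+\Nor)>\eps$. Convolution with a narrow smooth probability
density makes $\phi$ uniformly continuous and preserves this inequality. Apply
Theorem~\ref{th:main}.

\emph{Mixtures.} Tilt each component in $NT_l$ by $\exp(z_lx/\sqrt{|NT_l|})$. The
resulting product law has density $\exp(z\cdot Z-|z|^2/2+o(1))$ with respect to
$\pi_N$. A mixture of $d$ such laws is a product of diagonal matrices of size $d$. By
the central limit theorem, its distance to $P_N$ tends to $\frac12\int|f-g|$ for the
corresponding $g$.

\emph{Counters.} Round each $X_t$ to a multiple of $\delta\le1$. Inside $NT_l$, let the
state hold the running sum of the rounded values, minus its mean. Give weight zero to
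paths on which this leaves $[-K\sqrt N,K\sqrt N]$. At the end of $NT_l$, store the
normalized total to precision $\delta$ and reset the sum. Use $F$ at the stored values
as the final weight. This needs $O_{K,\delta}(\sqrt N)$ states. By Kolmogorov's
inequality, overflow has probability $O(K^{-2})$. The rounding errors are independent,
so the stored values differ from $Z$ by $O(\delta)$ in $L^2$. Taking $K$ large and then
$\delta$ small makes the weight arbitrarily close to $F(Z)$ in $L^1(\pi_N)$.
\end{IEEEproof}

\section{Illustrations}
\label{sec:ill}

\subsection{Phase diagram of the exclusion process}

In the open TASEP on $N$ sites, particles enter on the left at rate $\alpha$, jump to
an empty right neighbour at rate $1$, and exit on the right at rate $\beta$. Let $P_N$
be the stationary law of the occupation numbers $\eta\in\{0,1\}^N$.

\begin{theorem}\label{th:tasep}
Fix $\alpha,\beta\in(0,1]$ and $\eps\in(0,1)$. If $\min(\alpha,\beta)\ge1/2$ and
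$(\alpha,\beta)\ne(1/2,1/2)$, then
\[
N^{1/2-o(1)}\le d_\eps(P_N)\le C\sqrt N/\eps ,
\]
and the upper bound is achieved with site-independent matrices. In all other cases,
$d_\eps(P_N)=O(1)$.
\end{theorem}

\subsubsection{Two-layer representation}

By \cite{DEHP}, $P_N(\eta)\propto\langle W|\prod_t(\eta_tD+(1-\eta_t)E)|V\rangle$, where
\[
(D-1)(E-1)=1,\qquad \langle W|(E-1)=a\langle W|,\qquad (D-1)|V\rangle=b|V\rangle ,
\]
with $a=1/\alpha-1$ and $b=1/\beta-1$. Expanding in $D-1$ and $E-1$ gives the known
formula (cf.\ \cite{DEL,BLD})
\begin{equation}\label{eq:two}
P_N(\eta)\propto\sum_{\zeta\in\{0,1\}^N}a^{-\min H}\,b^{H_N-\min H},\qquad
H_t=\sum_{s\le t}(\eta_s-\zeta_s),
\end{equation}
where $H_0=0$ and $0^0=1$. For fair independent bits, $H$ is a lazy simple walk.
Reflection combined with the exchange of particles and holes swaps $a$ and $b$ and
preserves $d_\eps$.

\subsubsection{Lower bound}

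By this symmetry, assume $a<1$ and $b\le1$. Put $X_t=2\eta_t-1$, and let $\pi_N$ be
uniform. The weight in (\ref{eq:two}) is at most $1$. It equals $1$ when
$\min H=H_N=0$, an event of probability at least $cN^{-3/2}$. Hence
$P_N\le CN^{3/2}\pi_N$, and Theorem~\ref{th:main} applies.

We use the limit theorem of Derrida, Enaud and Lebowitz \cite{DEL}, in the form proved
by Bryc and Wang \cite{BW}. The finite-dimensional laws of $N^{-1/2}\sum_{t\le Nx}X_t$
converge to those of $(B_x+e_x)/\sqrt2$. Here $B$ is a Brownian motion, and $e$ is an
independent Brownian excursion if $b<1$, or Brownian meander if $b=1$.

Near $0$, both versions of $e$ rescale to the modulus of a three-dimensional Brownian
motion. Take $T_l=(\delta^{l+1},\delta^l]$ for $1\le l\le r$. As $N\to\infty$ and then
$\delta\to0$, the components of $Z$ therefore converge to independent copies of
$U=(\Nor+\chi)/\sqrt2$, where $\chi$ is the modulus of an independent standard normal
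vector of $\R^3$. Its variance is $2-4/\pi<1$.

By (\ref{eq:cos}), there is a uniformly continuous $\phi_1$ with values in $[0,1]$ such
that $\EE\phi_1(U)=s_0+g$, where $s_0=\sup_z\EE\phi_1(z+\Nor)$ and $g>0$. Let $\phi(z)$
be a continuous nondecreasing function of $r^{-1}\sum_l\phi_1(z_l)$, equal to $0$ below
$s_0+g/3$ and to $1$ above $s_0+2g/3$. By Chebyshev's inequality, the limit of the
right side of (\ref{eq:main}) is at least $1-18/(rg^2)-o_{\delta\to0}(1)$. For large $r$
and small $\delta$, this exceeds any given $\eps<1$.

\subsubsection{Upper bound}

Let $a,b\le1$. Take as hidden state the height $H_t-\min H$, together with a flag
recording whether height $0$ has been visited. Use initial weight $a^h$ at height $h$,
and final weight $b^h$ with the flag set. This writes (\ref{eq:two}) as a
site-independent product. Deleting the heights above $M$ leaves size $2M+2$. The error
is at most the probability that such a height occurs.

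Condition on the first time of the minimum. Read outwards, the two sides are independent
lazy walks, conditioned to stay positive on the left and nonnegative on the right. Each
is weighted by a nonincreasing function of its last height. The step weights $(1,2,1)$
are log-concave, so these conditioned walks satisfy the lattice condition of \cite{FKG}.
Increasing functions are thus positively correlated, and the final weight can only lower
the probability of exceeding $M$. Without this weight, gambler's ruin gives probability
$O(1/M)$ of exceeding $M$ before violating the constraint. The constraint has probability
at least $c/\sqrt N$. The error is hence $O(\sqrt N/M)$.

\subsubsection{Other phases}

The following approximations are of the kind studied in \cite{NS,SY}. If $a=b=1$, then
$P_N$ is uniform.

If $a>\max(1,b)$, write the weight as $a^{-H_N}(ab)^{U_N}$, with
$U_K=\max_{0\le s\le K}(H_N-H_{N-s})$. The factor $a^{-H_N}$ makes the pairs
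$(\eta_t,\zeta_t)$ i.i.d., with $H$ drifting downwards. Extending them to the left gives
$\PP(U_\infty\ge x)=a^{-2x}$ for integers $x\ge0$. Since $ab<a^2$, the variables
$(ab)^{U_K}$ converge in $L^1$ to a limit of positive mean. So $U_N$ may be replaced by
$U_K$, with $K$ depending only on $a,b,\eps$. The first $N-K$ sites are then independent
of each other and of the rest, and size $2^K$ suffices. The case $b>\max(1,a)$ is
symmetric.

If $a=b>1$, decompose (\ref{eq:two}) according to the first time $t_0$ of the minimum.
The law is obtained by drawing $t_0$ uniformly, running a walk with downward drift before
$t_0$ and upward drift after it, and conditioning on $t_0$ being the first minimum. This
event has probability bounded below. Checking it only within distance $K$ of $t_0$ changes
its probability by an amount that tends to $0$ as $K\to\infty$, uniformly in $N$. The local
check needs a bounded number of states. This completes the proof of
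Theorem~\ref{th:tasep}. \hfill$\blacksquare$

\subsection{Comparison with single cuts}

Let $d^{\rm cut}_\eps(P)$ be the least $d$ such that, for every $k$, the law $P$ is within
$\eps$ of a mixture of $d$ laws under which the first $k$ components are independent of the
others.

\begin{proposition}
For the TASEP with $\alpha=\beta=1$ and every $\eps>0$,
$\sup_Nd^{\rm cut}_\eps(P_N)<\infty$.
\end{proposition}

\begin{IEEEproof}
By symmetry, let $1\le k\le N/2$. Formula (\ref{eq:two}) counts nonnegative paths ending at
$0$. It reads $P_N\propto\sum_hl_h\otimes r_h$, where $l_h$ and $r_h$ count the choices of
$\zeta$ on each side with $H_k=h$. The total mass is of order $4^NN^{-3/2}$. The ballot
formula $\|l_h\|_1=\frac{h+1}{k+1}\binom{2k+2}{k-h}$, and its analogue for $r_h$, give
\[
\|l_h\|_1\le C4^k(h+1)k^{-3/2}e^{-ch^2/k},\qquad
\|r_h\|_1\le C4^{N-k}(h+1)N^{-3/2}.
\]
The heights $h>K\sqrt k$ thus carry a fraction of the mass that vanishes as $K\to\infty$.

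For fixed $\eta$, the sequence $h\mapsto l_h(\eta)$ is log-concave, being built by Bernoulli
convolutions and restrictions to $h\ge0$. Its variation is therefore at most twice its
maximum. Keep the constraint on the first half of $(0,k]$, and bound the second half by the
central binomial coefficient. This gives
\[
\sum_h\|l_{h+1}-l_h\|_1\le2\sum_\eta\max_hl_h(\eta)\le C4^k/k .
\]
Group the heights up to $K\sqrt k$ into at most $K/\delta+1$ intervals of diameter at most
$\delta\sqrt k$. Replace $l_h$ by a single representative in each group, so that each group
becomes one product. The relative error is $O(K\delta)$.
\end{IEEEproof}

Theorem~\ref{th:gap} provides an example in which the cut decompositions are exact. For fair
signs, let
\[
P_N(x)\propto2+\cos\big(N^{-1/2}\textstyle\sum_tx_t\big).
\]
This is a site-independent product of $3\times3$ \emph{signed} matrices, each the direct sum of
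$1$ and a rotation. At every cut it is a mixture of three products, because
\[
2+\cos(s+t)=\tfrac23\sum_{l=0}^2\big(1+\cos(s-\tfrac{2\pi l}3)\big)
\big(1+\cos(t+\tfrac{2\pi l}3)\big).
\]
The limiting variance of the normalized sum is $2/(2+e^{-1/2})<1$, so $\eps_*>0$ by
(\ref{eq:cos}). At any fixed error below $\eps_*$, nonnegative matrices need size
$N^{1/2+o(1)}$.

\section{Conclusion and Perspectives}

For targets within relative entropy $N^{o(1)}$ of a reference law, nonnegative matrices of
size $N^{1/2-\delta}$ cannot reduce macroscopic fluctuations below those of white noise. For
the open TASEP in the maximal current phase, the truncated height representation is therefore
optimal up to a factor $N^{o(1)}$, even among site-dependent products. At unit rates, this cost
is not seen at any single cut.

The proof gives no useful rate for the term $o(1)$, and whether the lower bounds can be raised
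to $c\sqrt N$ remains open. Theorem~\ref{th:main} needs only an entropy estimate and a
fluctuation limit. Other driven lattice gases with negative long-range correlations are thus
natural further cases to examine.

\end{document}
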